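\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{prop}{Proposition A}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Risk}{\mathrm{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathsf{poly}}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}

\title{\bf A Perceptron Proof that Adversarially Robust Halfspaces\\
are Learnable with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

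\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Montasser, Goel, Diakonikolas and Srebro that
$\ell_p$-robust halfspaces are efficiently learnable under random
classification noise. We give an elementary one-page proof that treats all
$p\in[1,\infty]$ at once. It uses no surrogate loss, no projection or step
size, and no result from convex optimization.
\end{abstract}

\section{Introduction}

An accurate classifier can often be fooled by a small change to its input
\cite{SZS14}. Robust learning asks for a classifier that is correct on a whole
neighborhood of a typical example. Here the classifiers are halfspaces
$x\mapsto\sign\ip{w}{x}$, the neighborhoods are $\ell_p$ balls, and each label
is flipped with probability $\eta<1/2$ \cite{AL88}.

Montasser, Goel, Diakonikolas and Srebro \cite{MGDS20} showed that this problem
is tractable. Suppose the data lie in the unit $\ell_p$ ball and the target is
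robust at radius $\gamma$. Their main theorem (Theorem~4.5 there, from which
they deduce their Theorem~4.1) finds in polynomial time a halfspace with robust
risk at most $\eta+\eps$ at radius $\gamma/2$. They remark that any constant
fraction of $\gamma$ can be reached. The proof builds a convex surrogate,
relates it to the margin loss, and minimizes it by Stochastic Mirror Descent.

Without noise there is a much easier route: run the Perceptron on adversarial
examples and apply Novikoff's argument \cite{Ros58,Nov62}. Can this route
tolerate noise? The obstacle is that the worst perturbation depends on the
label. At radius $\theta$ it is $z=x-\theta yu$, for a unit vector $u$
determined by the current halfspace. If $y^*$ is the clean label, then
\[
\Ex[yz\mid x]=(1-2\eta)\,y^*x-\theta u .
\]
The noise shrinks the signal and leaves the attack at full size.

We avoid this by attacking \emph{without looking at the label}. If the example
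can be moved onto the current decision boundary, we move it there. Otherwise we
leave it alone. This weaker attack still exposes every robust mistake, and the
label noise stays independent of the attacked point. The usual noise-corrected
update is then, in expectation, a noiseless Perceptron update on an adversarial
example.

\paragraph{Main Contributions}
\begin{enumerate}
\item We prove the theorem of \cite{MGDS20} for every $p\in[1,\infty]$ and
every radius $\theta<\gamma$ (Theorem~\ref{thm:main}). The whole proof is
Section~\ref{sec:proof}. It consists of one identity, Novikoff's argument, and
a holdout test.
\item As a consequence, we reach the radius $\gamma$ itself, at a polynomial
cost in the number of bits of precision (Corollary~\ref{cor:exact}). The proofs
in \cite{MGDS20} do not reach this radius.
\end{enumerate}
For completeness, we also recover the sample bounds of \cite{MGDS20} for
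$p\ge2$ (Remark~\ref{rem:samples}) and the guarantee for their particular
algorithm (Appendix). Theorem~\ref{thm:main} depends on none of these
additions. We do not revisit their separate results on separation oracles in
the noiseless setting.

\subsection{Related Work}

The only proofs of the theorem that we know are the two in \cite{MGDS20}. The
first tunes the slope of a leaky hinge loss and analyzes it in four lemmas. The
second, in their appendix, bounds the margin loss by the squared loss of a
generalized linear model, and then quotes a bound on the squared loss by a
convex one. Both finish by quoting the convergence theorem for Stochastic
Mirror Descent. In our proof, Lemma~\ref{lem:step} replaces the comparisons
between losses, and the two inequalities in Lemma~\ref{lem:novikoff} replace
the optimization theorem.

Noise-corrected Perceptron updates go back to \cite{Byl94}. The direction
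$(y-(1-2\eta)\sign\ip{w}{x})\,x$ that we use is, up to scaling, a subgradient
of the leaky ReLU loss of \cite{DGT19}. The closest analysis to ours is that of
\cite{DDKWZ23}, who run projected subgradient descent and relate this direction
directly to misclassification. For $\theta=0$, our Lemma~\ref{lem:step} is
essentially their Proposition~2.1, averaged and split into two halves. Other
simple iterations appear in \cite{KIT23} and, for Massart noise, in
\cite{CKST24,DZ24}. These results assume a Euclidean margin and bound the
$0$-$1$ loss. They do not give robustness of the output.

Feeding adversarial examples to an online learner is studied in
\cite{MHS20,MHS21}. The robust loss is split into misclassification and a
label-independent boundary event in \cite{ZYJ19,APU20}, and moving a point onto
the boundary is the attack of \cite{MFF16}. What we add is the observation that
this attack, combined with the noise-corrected update, lets Novikoff's argument
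prove the robust theorem.

\section{Problem Setup}

Fix $p,q\in[1,\infty]$ with $1/p+1/q=1$, and let
$\calU_\theta(x)=\{z\in\bbR^d:\norm{z-x}_p\le\theta\}$. For $w\ne0$, let $u(w)$
be a vector attaining equality in H\"older's inequality:
$\norm{u(w)}_p=1$ and $\ip{w}{u(w)}=\norm{w}_q$.\footnote{For $q<\infty$ take
$u_i=\sign(w_i)(|w_i|/\norm{w}_q)^{q-1}$. For $q=\infty$ take
$u=\sign(w_j)e_j$ with $|w_j|$ maximal. Running times count arithmetic
operations, including powers, so this takes time $O(d)$.}
We set $\sign(0)=0$ and, as in \cite{MGDS20}, count points on the boundary as
errors. The minimum of $y\ip{w}{z}$ over $z\in\calU_\theta(x)$ is attained at
$x-\theta y\,u(w)$. Hence the robust loss of $w$ on
$(x,y)\in\bbR^d\times\{\pm1\}$ is
\begin{equation}\label{eq:loss}
\ell_\theta(w;x,y)
:=\ind\{\exists z\in\calU_\theta(x):\ y\ip{w}{z}\le0\}
=\ind\{y\ip{w}{x}\le\theta\norm{w}_q\}.
\end{equation}

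\begin{definition}[Robust Halfspace with Random Classification Noise]
Let $\gamma\in(0,1)$ and $\eta\in[0,1/2)$. A distribution of pairs $(x,y)$ is a
\emph{$(\gamma,\eta)$-instance} if there is a $w^*$ with $\norm{w^*}_q\le1$
such that:
\begin{enumerate}
\item almost surely, $\norm{x}_p\le1$ and $|\ip{w^*}{x}|>\gamma$;
\item given $x$, the label $y$ is $y^*:=\sign\ip{w^*}{x}$ with probability
$1-\eta$, and $-y^*$ otherwise.
\end{enumerate}
\end{definition}

This is the setting of \cite[Theorem~4.5]{MGDS20}. The normalization of $w^*$
is implicit there and explicit in their appendix. As there, the learner knows
$\gamma$ and $\eta$. We write $\beta=1-2\eta$, so that
$\Ex[y\mid x]=\beta y^*$.

The robust risk is $\Risk_\theta(w)=\Ex\ell_\theta(w;x,y)$, and its noiseless
version is $\err_\theta(w)=\Ex\ell_\theta(w;x,y^*)$. Conditioning on whether
the label is flipped gives
\begin{equation}\label{eq:risk}
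\Risk_\theta(w)\le\eta+\err_\theta(w).
\end{equation}

\section{Random Classification Noise}

\begin{theorem}\label{thm:main}
Let $p\in[1,\infty]$, $0\le\theta<\gamma$ and $\eps,\delta\in(0,1/2)$. There is
an algorithm that, given examples from any $(\gamma,\eta)$-instance, returns
with probability at least $1-\delta$ a vector $w$ with $\norm{w}_q=1$ and
\[
\Risk_\theta(w)=\Pr[\,y\ip{w}{x}\le\theta\,]\le\eta+\eps .
\]
It runs in time
$\poly(d,1/\eps,1/(\gamma-\theta),1/(1-2\eta),\log(1/\delta))$.
\end{theorem}

The choices $\theta=\gamma/2$ and $\theta=(1-c)\gamma$ give the guarantees of
Theorem~4.5 and Remark~4.6 of \cite{MGDS20}.

\subsection{A Perceptron with a label-blind attack is sufficient}
\label{sec:proof}

Given a vector $w$ and an example $(x,y)$, define the attacked point $z$ and
the update $g$ by
\begin{equation}\label{eq:update}
z=\begin{cases}
\text{a point of $\calU_\theta(x)$ with $\ip{w}{z}=0$}&\text{if there is one,}\\
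x&\text{otherwise,}
\end{cases}
\qquad
g=\bigl(y-\beta\sign\ip{w}{z}\bigr)\,z .
\end{equation}
The first case occurs exactly when $|\ip{w}{x}|\le\theta\norm{w}_q$. We then
take $z=x-\ip{w}{x}\,u(w)/\norm{w}_q$, or $z=x$ if $w=0$.

The first lemma says that $g$ has, in expectation, the two properties of a
Perceptron update.

\begin{lem}\label{lem:step}
For every fixed $w\in\bbR^d$ and a random example $(x,y)$,
\[
\Ex\ip{w}{g}\le0
\qquad\text{and}\qquad
\Ex\ip{w^*}{g}\ge\beta(\gamma-\theta)\,\err_\theta(w).
\]
\end{lem}

\begin{proof}
Let $c=1-y^*\sign\ip{w}{z}\in\{0,1,2\}$. Since $z$ does not depend on $y$,
\[
\Ex[g\mid x]=\bigl(\beta y^*-\beta\sign\ip{w}{z}\bigr)z=\beta c\,y^*z .
\]
If $y^*\ip{w}{z}>0$ then $c=0$. So $c\,y^*\ip{w}{z}\le0$ always, which gives
the first claim.

By H\"older's inequality,
$y^*\ip{w^*}{z}\ge y^*\ip{w^*}{x}-\theta\ge\gamma-\theta$. The second claim
therefore follows once we show $c\ge\ell_\theta(w;x,y^*)$. This is clear if
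$c\ge1$. If $c=0$, then $y^*\ip{w}{z}>0$. By the choice of $z$, the function
$y^*\ip{w}{\cdot}$ then has no zero on the convex set $\calU_\theta(x)$. So it
is positive on the whole set, and the loss is $0$.
\end{proof}

Now start from $w_1=0$ and let $w_{t+1}=w_t+g_t$, where $g_t$ is the update
\eqref{eq:update} for $w_t$ and a fresh example.

\begin{lem}\label{lem:novikoff}
If $\tau$ is uniform on $\{1,\dots,T\}$ and independent of the examples, then
\[
\Ex\err_\theta(w_\tau)\le\frac{4d}{\beta(\gamma-\theta)\sqrt T}.
\]
\end{lem}

\begin{proof}
We have $\norm{g_t}_p\le2(1+\theta)\le4$ and $\norm{w^*}_q\le1$, so
$\norm{g_t}_2\le4\sqrt d$ and $\norm{w^*}_2\le\sqrt d$. Apply
Lemma~\ref{lem:step} conditionally on each $w_t$. Its first claim gives
\[
\Ex\norm{w_{T+1}}_2^2
=\sum_{t=1}^T\Ex\bigl[2\ip{w_t}{g_t}+\norm{g_t}_2^2\bigr]\le16dT .
\]
Its second claim and Cauchy--Schwarz give
\[
\beta(\gamma-\theta)\sum_{t=1}^T\Ex\err_\theta(w_t)
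\le\Ex\ip{w^*}{w_{T+1}}\le\sqrt d\cdot\sqrt{16dT}=4d\sqrt T .\qedhere
\]
\end{proof}

It remains to boost the confidence in the standard way.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $T=\lceil(16d/(\beta(\gamma-\theta)\eps))^2\rceil$, so that
$\Ex\err_\theta(w_\tau)\le\eps/4$. By Markov's inequality,
$\err_\theta(w_\tau)\le\eps/2$ with probability at least $1/2$.

Produce $k=\lceil\log_2(2/\delta)\rceil$ such candidates independently. By
\eqref{eq:risk}, one of them has robust risk at most $\eta+\eps/2$, except with
probability $\delta/2$. Estimate their robust risks using \eqref{eq:loss} on
$n=\lceil8\eps^{-2}\ln(4k/\delta)\rceil$ fresh examples. By Hoeffding's
inequality, all estimates are accurate to within $\eps/4$, except with
probability $\delta/2$. The candidate with the smallest estimate then has
robust risk at most $\eta+\eps<1$. It is nonzero because $\Risk_\theta(0)=1$,
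and scaling it to $\norm{w}_q=1$ does not change its risk. The total time is
$O(dk(T+n))$.
\end{proof}

\begin{remark}[Sample complexity]\label{rem:samples}
For $p\ge2$, the polynomial dependence of $T$ on $d$ disappears if we use the
$r$-norm Perceptron \cite{GLS01,Gen03}. For $2\le r<\infty$, the function
$\Phi(v)=\frac12\norm{v}_r^2$ satisfies the standard inequality
\[
\Phi(v+g)\le\Phi(v)+\ip{\nabla\Phi(v)}{g}+\tfrac{r-1}{2}\norm{g}_r^2 .
\]
Let $v_t=g_1+\dots+g_{t-1}$ and $w_t=\nabla\Phi(v_t)$. Lemma~\ref{lem:step}
gives $\Ex\norm{v_{T+1}}_r^2\le(r-1)\sum_t\Ex\norm{g_t}_r^2$, and
$\ip{w^*}{v_{T+1}}\le\norm{v_{T+1}}_r$ whenever $r\le p$. For $p<\infty$ take
$r=p$. The factor $d$ in Lemma~\ref{lem:novikoff} becomes
$\sqrt{p-1}=1/\sqrt{q-1}$. For $p=\infty$ take $r=\max\{2,\ln d\}$. Then
$\norm{g_t}_r\le4e$, and the factor becomes $e\sqrt{r-1}$. With
$\theta=\gamma/2$ and constant $\delta$, the respective sample sizes are
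\[
O\Bigl(\frac{1}{(q-1)\eps^2\gamma^2\beta^2}\Bigr)
\qquad\text{and}\qquad
O\Bigl(\frac{\log d}{\eps^2\gamma^2\beta^2}\Bigr).
\]
These are the bounds stated at the end of the proof in \cite{MGDS20}. The first
is stated there for $p<2$ as well, but no learner achieves it in that range.
The uniform distribution on $e_1,\dots,e_d$ has margin $d^{-1/q}$ under every
labeling, so $\Omega(d)$ examples are needed although
$\gamma^{-2}=O(d^{2/q})=o(d)$.
\end{remark}

\subsection{Relabeling is sufficient to reach the full radius}

Theorem~4.1 of \cite{MGDS20} is worded with the same radius $\gamma$ for the
target and the output, and with no bound on the data. It is deduced from their
Theorem~4.5, so its proof covers data in the unit ball and radii below
$\gamma$. All of that is contained in Theorem~\ref{thm:main}. We can also reach
$\theta=\gamma$, by cleaning the labels with a non-robust classifier as in
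robust self-training \cite{CRS19}. This extension uses two textbook facts.

\begin{enumerate}
\item[(i)] For some $m=O((d/\eps)\log(1/\eps))$, the following holds with
probability at least $7/8$ over $m$ independent points from any distribution on
$\bbR^d$: every affine halfspace containing them has mass at least $1-\eps/2$
\cite{BEHW89}.
\item[(ii)] Let $f$ be a continuous concave function from the unit $\ell_q$
ball to $[-1,1]$, given by oracles for its values and supergradients. The
Ellipsoid method maximizes $f$ to within $2^{-b}$ using $\poly(d,b)$ operations
and oracle calls \cite[Theorem~2.4]{Bub15}.
\end{enumerate}

Call $b\ge1$ a \emph{precision bound} if
$\Pr[\,|\ip{w^*}{x}|\le\gamma+2^{-b}\,]\le1/(8m)$. Every
$(\gamma,\eta)$-instance has one, because this probability tends to $0$ as $b$
grows.

\begin{cor}\label{cor:exact}
Given a precision bound $b$, the guarantee of Theorem~\ref{thm:main} can be
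achieved for $\theta=\gamma$ in time
$\poly(d,b,1/\eps,1/\gamma,1/(1-2\eta),\log(1/\delta))$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} with radius $0$, accuracy $\beta/(8m)$ and failure
probability $1/8$, and call the output $v$. Since
\[
\Risk_0(v)\ge(1-\eta)\,\err_0(v)+\eta\,(1-\err_0(v))=\eta+\beta\,\err_0(v),
\]
success implies $\err_0(v)\le1/(8m)$. Draw fresh points $x_1,\dots,x_m$, set
$\hat y_i=\sign\ip{v}{x_i}$, and apply (ii) to
$f(w)=\min_i\hat y_i\ip{w}{x_i}$.

By a union bound, four events hold together with probability at least $1/2$:
the run producing $v$ succeeds; every $\hat y_i$ equals $y_i^*$; every
$|\ip{w^*}{x_i}|$ exceeds $\gamma+2^{-b}$; and (i) holds for the points
$y_i^*x_i$. Then $f(w^*)>\gamma+2^{-b}$, so the output $w$ has
$\norm{w}_q\le1$ and $f(w)>\gamma$. By (i),
$\err_\gamma(w)\le\Pr[y^*\ip{w}{x}\le\gamma]\le\eps/2$. Now repeat and select
as in the proof of Theorem~\ref{thm:main}.
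\end{proof}

For $p\in\{1,\infty\}$, maximizing $f$ is a linear program. Solving it exactly
removes the need for $b$; see \cite{LP26} for a recently announced strongly
polynomial algorithm. We do not claim a running time free of $b$ at radius
$\gamma$ for every $p$, or any result for unbounded data. Neither is proved in
\cite{MGDS20}.

\section{Conclusion}

Once the attack ignores the label, robust learning of halfspaces under random
classification noise follows from the classical Perceptron analysis. The
$\ell_p$ geometry plays almost no role. Lemma~\ref{lem:step} needs only that
the perturbation set is convex, contains $x$, and is classified by the target
with a positive margin. It would be interesting to know whether label-blind
attacks also simplify noisy robust learning for classes other than halfspaces.

\section*{Appendix: The Original Algorithm}

The statement of \cite[Theorem~4.5]{MGDS20} also names a learner. It is
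Stochastic Mirror Descent over the unit $\ell_q$ ball on
$G(w)=\Ex\phi(y\ip{w}{x}/\gamma)$, where
\[
\phi(t)=\max\{\lambda(1-t),\,(1-\lambda)(1-t)\},
\qquad
\lambda=\frac{\eps\gamma/2+\eta}{1+\eps\gamma}.
\]
To cover this clause too, we condense Lemmas~4.7--4.10 of that paper. One
supporting line of $\phi$ replaces their case analysis. Note that
$1-2\lambda=\beta/(1+\eps\gamma)>0$, and set
\[
\kappa:=\lambda-\eta=\eps\gamma(1-2\lambda)/2\ \ge\ \eps\gamma\beta/4 .
\]

\begin{prop}
If $\norm{w}_q\le1$ and $G(w)\le G(w^*)+\kappa$, then
$\Pr[y\ip{w}{x}\le\gamma/2]\le\eta+\eps$.
\end{prop}

\begin{proof}
We have $\phi(t)=\lambda(1-t)+(1-2\lambda)(1-t)_+$. Also
$\phi(-t)\ge(1-\lambda)(1+t)$, with equality for $t\ge-1$. With
$C=\lambda+\eta-2\lambda\eta$, this gives
\[
(1-\eta)\phi(t)+\eta\phi(-t)\ \ge\ C-\kappa t+(1-\eta)(1-2\lambda)(1-t)_+ ,
\]
again with equality for $t\ge-1$. Taking $t=y^*\ip{w^*}{x}/\gamma>1$ shows that
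$G(w^*)\le C-\kappa$, and so $G(w)\le C$. Taking
$t=y^*\ip{w}{x}/\gamma\le1/\gamma$ shows that
\[
G(w)\ \ge\ C-\kappa/\gamma+\tfrac12(1-\eta)(1-2\lambda)P,
\qquad P:=\Pr[y^*\ip{w}{x}\le\gamma/2].
\]
Hence $(1-\eta)P\le2\kappa/(\gamma(1-2\lambda))=\eps$. Finally,
$\Pr[y\ip{w}{x}\le\gamma/2]\le\eta+(1-\eta)P$.
\end{proof}

Consider a convex function on a compact convex set of Euclidean diameter $D$,
with stochastic subgradients of Euclidean norm at most $L$. After $T$ steps of
Stochastic Mirror Descent with the Euclidean potential and a suitable step
size, the average iterate is $O(DL\log(2/\delta)/\sqrt T)$-suboptimal with
probability at least $1-\delta$ \cite{NJLS09}. For $G$ we have $D\le2\sqrt d$
and $L\le\sqrt d/\gamma$. So
$\poly(d,1/\eps,1/\gamma,1/\beta,\log(1/\delta))$ steps produce, with
probability at least $1-\delta$, a vector to which Proposition~A applies.

\end{document}
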